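\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Simple Proof of the Recovery Guarantee\\
for Self and Mutually Exciting Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic recovery guarantee
of Wei, Xie, Josef and Kamaleswaran for the Variational Inequality (VI)
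estimator of a discrete-time Hawkes network. The existing argument applies a
martingale tail inequality to every coordinate of the empirical vector field
and takes a union bound. We instead condition on the event that the guarantee
fails and compute a second moment. The proof uses no moment generating
function, no union bound and no quoted concentration inequality. It gives the
theorem with its stated constant: for dimension $d$ and failure probability
$\varepsilon$, it even replaces the factor $d\log(2d/\varepsilon)$ in the
squared error by $d/2+\log(1/\varepsilon)$.
\end{abstract}

{\small\noindent\textbf{Keywords:} Discrete-time Hawkes network; Generalized
linear model; Variational inequality; Change of measure.}

\section{Introduction}

Hospital records contain many binary time series, each reporting whether some
physiologic abnormality is present, and one would like to know which
abnormalities trigger which others. Motivated by sepsis, Wei, Xie, Josef and
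Kamaleswaran \cite{wei} describe such data by a generalized linear model (GLM),
whose coefficients are the edge weights of a causal graph. They estimate the
coefficients by solving a monotone Variational Inequality (VI). Their main
theorem \cite[Theorem 1]{wei} states that, after $T$ observations, the $d$
coefficients of node $i$ satisfy
\begin{equation}\label{eq:original}
 \norm{\hat\theta_i-\theta_i^\star}_2
 \le \frac{M_w}{m_g\lambda_1}\sqrt{\frac{d\log(2d/\varepsilon)}{T}}
\end{equation}
with probability at least $1-\varepsilon$. Here $M_w$ bounds the covariates,
$m_g$ bounds the slope of the link function from below, and $\lambda_1$ is the
least eigenvalue of the empirical Gram matrix.

The obvious approach is a second moment computation, since the noise is a sum
of orthogonal vectors. However, Chebyshev's inequality then gives a factor
$1/\varepsilon$ where \eqref{eq:original} has a logarithm. The existing proof
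therefore takes the noise apart into coordinates, bounds their $2d$ tails by
an exponential inequality, and puts the coordinates back together.

In this work, we show that the second moment is enough if it is computed
\emph{conditionally on failure}. The logarithm is the price of conditioning,
and it comes from one application of Jensen's inequality. The complete proof
is in Appendix~\ref{app:proof}.

\subsection{Motivating example}

Consider $T$ tosses $y_1,\dots,y_T$ of a coin with bias $p$, and let $B$ be the
event that their average is far from $p$. Given $B$, each $y_t$ is still a coin
toss, now with some bias $q_t$ that depends on the earlier tosses. Write
\[
 \sum_{t}(y_t-p)=\sum_{t}(y_t-q_t)+\sum_{t}(q_t-p).
\]
Given $B$, the first sum on the right has second moment at most $T/4$, however
rare $B$ is. A large deviation must therefore come from the second sum, that
is, from a large change in the biases. Only a rare event can cause such a
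change (Proposition~\ref{prop:bias}). This reasoning needs neither independence
nor scalar summands, so it applies directly to the GLM.

\subsection{Literature}

We review two lines of work: one on the theorem, and one on the method.

\subsubsection{Recovery guarantees}

VI-based estimation for GLMs is due to \cite{jn}. The proof of
\eqref{eq:original} in \cite{wei} follows \cite[Lemma 1 and Theorem 1]{jnxx},
which combines strong monotonicity with coordinatewise martingale
concentration. The same scheme covers more general responses in
\cite[Propositions 4.1 and 4.2]{gglm}, and it is the simplest earlier proof
known to us. For independent data, \cite[Theorem 4.3]{zhu} gives a bound of the
same form, and \cite[Theorem 2]{lee} bounds the mean squared error by a second
moment computation.

One can avoid coordinates by using a tail inequality for vector-valued
martingales, but the work then moves into that inequality. Its proofs use a
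hyperbolic cosine potential \cite{pinelis}, a comparison with Rademacher sums
\cite{js}, or a regret bound followed by the scalar Azuma--Hoeffding inequality
\cite{rs}. Bounds in which $d$ and $\log(1/\varepsilon)$ are added can also be
derived from the self-normalized inequality of \cite{aps}, which is proved by
integrating exponential supermartingales against a Gaussian measure. Thus our
contribution is the proof, and we do not claim the additive rate as new.

\subsubsection{Concentration by conditioning}

The idea of conditioning on a rare event and measuring the effect by relative
entropy and Pinsker's inequality is Marton's \cite{marton86,marton96}.
Proposition~\ref{prop:bias} is the standard first step of her method, and a
close relative gives the entropic proof of Chang's inequality \cite{imr}. Its
Brownian analogue is the relation between entropy and the F\"ollmer drift; see
\cite{lehec}. Entropic derivations of classical martingale inequalities are
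given in \cite{bal}. What we add is the observation that, for the VI estimator,
this first step and orthogonality finish the proof, with no coupling or
transportation inequality. Testing the VI along a segment, as we do, is
Minty's device \cite{minty}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. Sums and products
over $t$ run over $[T]$. For scalars $a_1,\dots,a_T$, we let $a\in\RR^T$ be the
vector with these entries. For an event $B$ with $\PP(B)>0$, we put
$\PP_B=\PP(\,\cdot\mid B)$ and denote expectation under $\PP_B$ by $\EE_B$.

\section{Discrete-Time Hawkes Network}

\subsection{Set-up and background}

The model of \cite{wei} has $d_1$ binary time series $y_t^{(i)}$, $i\in[d_1]$,
called nodes, together with $d_2$ real-valued time series and $d_3$ static
variables. Let $\cH_t$ be the $\sigma$-field of the history up to time $t$. The
covariate vector $w_t\in\RR^d$, written $w_{t-\tau:t-1}$ in \cite{wei}, lists
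the constant $1$, the static variables and the previous $\tau\ge1$ values of
every series. Hence $d=1+d_3+\tau d_2+\tau d_1$. The model is
\begin{equation}\label{eq:model}
 \PP\big(y_t^{(i)}=1\mid\cH_{t-1}\big)=g\big(w_t^\T\theta_i^\star\big),
 \qquad t\in[T],
\end{equation}
where the link function $g$ maps an interval $I\subset\RR$ into $[0,1]$. The
particular form of $w_t$ plays no role in the proof, which needs only that
$w_t$ is bounded and $\cH_{t-1}$-measurable.

\subsection{Estimation with Variational Inequality}

The feasible region $\Theta\subset\RR^d$ is a convex set that contains
$\theta_i^\star$ and satisfies $w_t^\T\theta\in I$ for all $\theta\in\Theta$
and $t\in[T]$. It may depend on the data. The empirical vector field and the
Gram matrix are
\[
 F_T^{(i)}(\theta)=\frac1T\sum_t w_t\big(g(w_t^\T\theta)-y_t^{(i)}\big),
 \qquad
 \mathbb{W}_{1:T}=\frac1T\sum_t w_tw_t^\T .
\]
The estimator $\hat\theta_i\in\Theta$ is any measurable weak solution of the
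VI, meaning that
\begin{equation}\label{eq:VI}
 \big\langle F_T^{(i)}(\theta),\,\theta-\hat\theta_i\big\rangle\ge0
 \qquad\text{for all }\theta\in\Theta .
\end{equation}

\section{Non-asymptotic Performance Guarantee}

We now state the guarantee, which is proved in Appendix~\ref{app:proof}. It
rests on two assumptions.

\begin{assumption}\label{as:link}
There is $m_g>0$ such that $g(b)-g(a)\ge m_g(b-a)$ for all $a\le b$ in $I$.
\end{assumption}

\begin{assumption}\label{as:obs}
There is $M_w>0$ such that $\norm{w_t}_\infty\le M_w$ almost surely for all
$t\in[T]$.
\end{assumption}

Assumption~\ref{as:obs} is that of \cite{wei}. Assumption~\ref{as:link} follows
by the mean value theorem from \cite[Assumption 1]{wei}, where $g$ is monotone
(in the sense of monotone operators, so non-decreasing) and differentiable with
$m_g\le|g'|\le M_g$.

\begin{theorem}[Upper bound on the estimation error]\label{thm:main}
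Suppose that Assumptions~\ref{as:link} and \ref{as:obs} hold, and let
$\lambda_1$ be the least eigenvalue of $\mathbb{W}_{1:T}$. For every
$i\in[d_1]$ and $\varepsilon\in(0,1)$, with probability at least
$1-\varepsilon$,
\begin{equation}\label{eq:main}
 \norm{\hat\theta_i-\theta_i^\star}_2
 \le\frac{M_w}{m_g\lambda_1}\sqrt{\frac{d/2+\log(1/\varepsilon)}{T}},
\end{equation}
where the right-hand side is read as $+\infty$ when $\lambda_1=0$.
\end{theorem}

Since $1/2<\log(2d)$ and $d\ge1$, we have
$d/2+\log(1/\varepsilon)<d\log(2d/\varepsilon)$. Therefore \eqref{eq:main}
implies \eqref{eq:original} for all $d$, $T$ and $\varepsilon$, with the same
random $\lambda_1$.

\begin{remark}[Comparison with the original proof]
Written out in full, the probabilistic part of the original proof has five
steps: (i) bound the moment generating function of one increment; (ii) iterate
over time; (iii) apply Markov's inequality and optimize its parameter; (iv)
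take a union bound over coordinates and signs; (v) pass from the $\ell_\infty$
norm to the $\ell_2$ norm. The first three are quoted in \cite{wei} as Azuma's
inequality \cite{azuma}. Here the five steps are replaced by two estimates,
Jensen's inequality in \eqref{eq:jensen} and the second moment in
\eqref{eq:variance}. Both draw their constant from $x(1-x)\le1/4$, and neither
has a parameter to tune. The deterministic part rests on the same monotonicity
as in \cite{wei}, but starts directly from \eqref{eq:VI}, without an auxiliary
vector field or strong solutions.
\end{remark}

\begin{remark}[The constant]
The tail bound $2d\exp\{-Tu^2/(2M_w^2)\}$ displayed in the proof in \cite{wei}
yields \eqref{eq:original} with an additional factor $\sqrt2$. That proof can
be repaired by Hoeffding's bound \cite{hoeffding} for increments lying in an
interval of length $M_w$. Theorem~\ref{thm:main} also confirms the constant as
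stated.
\end{remark}

\begin{remark}[All nodes at once]
Apply Theorem~\ref{thm:main} to each node with $\varepsilon/d_1$ in place of
$\varepsilon$. As $d_1\le d$, we still have
$d/2+\log(d_1/\varepsilon)\le d\log(2d/\varepsilon)$. So, with probability at
least $1-\varepsilon$, the bound \eqref{eq:original} holds for all nodes of the
graph simultaneously.
\end{remark}

\section{Conclusion}

In this work, we derived the recovery guarantee for the discrete-time Hawkes
network from a second moment computed conditionally on failure. The two terms
of the resulting bound have separate sources: $d/2$ comes from the variance of
the noise, and $\log(1/\varepsilon)$ from the conditioning. Like the theorem of
\cite{wei}, the result concerns the unregularized estimator. It does not
address the data-adaptive regularization proposed there.

\appendix

\section{Proof of the Performance Guarantee}\label{app:proof}

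We fix a node, drop the index $i$, and write
$p_t=g(w_t^\T\theta^\star)=\PP(y_t=1\mid\cH_{t-1})$. We first bound how far
conditioning can move these probabilities.

\begin{proposition}\label{prop:bias}
Let $\PP(B)>0$, and let $q_t$ be a $[0,1]$-valued version of
$\PP_B(y_t=1\mid\cH_{t-1})$. Then
$2\,\EE_B\norm{q-p}_2^2\le\log(1/\PP(B))$.
\end{proposition}

\begin{proof}
Let $r_t=q_t/p_t$ if $y_t=1$, and $r_t=(1-q_t)/(1-p_t)$ if
$y_t=0$.\footnote{Probabilities equal to $0$ or $1$ are allowed. An outcome of
conditional probability zero almost surely does not occur, and its term is
omitted from conditional expectations. Also, $\log r_t$ is $\PP_B$-integrable,
because $\EE_B[r_t]\le1/\PP(B)$ and $\EE_B[1/r_t]\le1$.}
Then $\EE[r_t\mid\cH_{t-1}]\le q_t+(1-q_t)=1$, so $\EE\prod_tr_t\le1$. Under
$\PP_B$, the bound $x(1-x)\le1/4$ gives Pinsker's inequality for a coin:
\[
 \EE_B[\log r_t\mid\cH_{t-1}]
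 =q_t\log\frac{q_t}{p_t}+(1-q_t)\log\frac{1-q_t}{1-p_t}
 =\int_{q_t}^{p_t}\frac{x-q_t}{x(1-x)}\,dx
 \ge2(q_t-p_t)^2 .
\]
Summing over $t$, and using Jensen's inequality and $\PP_B\le\PP/\PP(B)$, we
get
\begin{equation}\label{eq:jensen}
 2\,\EE_B\norm{q-p}_2^2\le\EE_B\log\prod_tr_t\le\log\EE_B\prod_tr_t
 \le\log\frac1{\PP(B)},
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=\hat\theta-\theta^\star$ and $X=\sqrt T\,m_g\lambda_1\norm{h}_2/M_w$, so
that \eqref{eq:main} fails exactly on
\[
 B=\{X^2>d/2+\log(1/\varepsilon)\}.
\]
We may assume $\PP(B)>0$. Take $q$ as in Proposition~\ref{prop:bias} and let
$Z=\sum_t(y_t-q_t)w_t$. Under $\PP_B$ the summands are martingale differences,
hence orthogonal, so
\begin{equation}\label{eq:variance}
 \EE_B\norm{Z}_2^2=\sum_t\EE_B\big[q_t(1-q_t)\norm{w_t}_2^2\big]
 \le TdM_w^2/4 .
\end{equation}

Let $u_t=w_t^\T h$. For $0<s<1$, insert $\theta=\theta^\star+sh\in\Theta$ into
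\eqref{eq:VI}. Since $\theta-\hat\theta=-(1-s)h$, this and
Assumption~\ref{as:link} give
\[
 0\ge T\langle F_T(\theta),h\rangle
 =\sum_t\big(g(w_t^\T\theta^\star+su_t)-y_t\big)u_t
 \ge s\,m_g\norm{u}_2^2-\langle y-p,u\rangle .
\]
Letting $s\to1$ and writing $y-p=(y-q)+(q-p)$, we obtain
\[
 m_g\norm{u}_2^2\le\langle Z,h\rangle+\langle q-p,u\rangle
 \le\norm{Z}_2\norm{h}_2+\norm{q-p}_2\norm{u}_2 .
\]
On $B$ we have $0<\sqrt{T\lambda_1}\,\norm{h}_2\le\norm{u}_2$, because
$\norm{u}_2^2=T\,h^\T\mathbb{W}_{1:T}h$. Multiplying the last display by
$\sqrt{\lambda_1}/(M_w\norm{u}_2)$ therefore gives
\[
 X\le\frac{\norm{Z}_2}{M_w\sqrt T}+\frac{\sqrt{\lambda_1}}{M_w}\,\norm{q-p}_2
 \qquad\text{on }B.
\]
Here $\sqrt{\lambda_1}\le M_w$, since $\lambda_1$ is at most any diagonal entry
of $\mathbb{W}_{1:T}$. By $(a+b)^2\le2a^2+2b^2$, \eqref{eq:variance} and
Proposition~\ref{prop:bias},
\[
 \frac d2+\log\frac1\varepsilon\le\EE_B[X^2]
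 \le\frac{2\,\EE_B\norm{Z}_2^2}{TM_w^2}+2\,\EE_B\norm{q-p}_2^2
 \le\frac d2+\log\frac1{\PP(B)} .
\]
Hence $\PP(B)\le\varepsilon$.
\end{proof}

\end{document}
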